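\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tdy}{\mathbb T}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\FF}{\mathcal F}
\newcommand{\av}[1]{\bigl\langle #1\bigr\rangle_K}

\title{Measuring the roughness of a multifractal cascade:\\
a sharp threshold for the normalized variation estimator}
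\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized variation estimator of Cont and Das recovers the variation index
of a path from a coarse sampling level $K$ and a fine level $L$. Their main
consistency theorem excludes multifractal paths. We determine how far consistency
extends to Faber--Schauder series generated by a deterministic or random
multiplicative cascade, sampled dyadically with $K\to\infty$ and $L-K\to\infty$.
The weights are positive, with finite moments of all real orders, and their
scaling function satisfies $\zeta(p_0)=1$ and $\zeta'(p_0)>0$ at the variation
index $p_0>1$. If $\zeta(-p_0)\ge-p_0$, the estimator is strongly consistent for
every sampling rule and every choice of signs. If $\zeta(-p_0)<-p_0$ and the signs
are constant or drawn i.i.d., it is consistent if and only if $K=o(L)$, and we
compute its almost-sure limit when $L/K\to a\in(1,\infty)$. In particular, for any
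$0<H\le H'\le1$ with $H<1$, there is a self-affine function with continuous,
strictly increasing $(1/H)$-th variation on which the rule $L=2K$ returns
roughness $H'$ in the limit. In some examples, changing only the signs of the
coefficients restores consistency. Using second differences restores it for the
whole class.
\end{abstract}
\noindent\textbf{MSC2020:} Primary 62G05, 60G17; Secondary 62G20, 28A80, 60G57, 60F10.
{\small\tableofcontents}

\section{Measuring the roughness of a multifractal signal}

For a continuous path $x$ on $[0,1]$, let
$S_n(q)=\sum_{I\in\Tdy^n}|\Delta_Ix|^q$ be the $q$-th power sum of its increments
over the dyadic intervals of length $2^{-n}$. Its variation index is
$p_0=\inf\{q\ge1:S_n(q)\to0\}$ and its roughness index is $H=1/p_0$. Cont and Das
\cite{CD24,CD26} estimate $p_0$ by a root of $W_K(q)=1$, where
\begin{equation}\label{eq:W}
 W_K(q)=\sum_{I\in\Tdy^K}|I|\,\frac{|\Delta_Ix|^q}{D_{L,I}(q)},\qquad
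 D_{L,I}(q)=\sum_{J\in\Tdy^L,\ J\subseteq I}|\Delta_Jx|^q ,
\end{equation}
and $L=L(K)>K$. Their default rule is $L=2K$. Each block $I$ is normalized by its
own fine increments, so the local amplitude of the signal cancels. One might
therefore expect the estimator to tolerate any amount of intermittency. We show,
for multiplicative cascades, that it tolerates a definite amount and no more.

\paragraph{Known consistency results.}
The main theorem of \cite{CD26} (Theorem 3.3) assumes, among other things, that
$x$ is H\"older continuous of every order below $H$ and that
$D_{L,I}(p_0)\asymp|I|$ uniformly over the blocks. Its hypotheses force the
exponent of $S_n(q)$ to be affine in $q$ (Remark~\ref{rem:linear}), and the
concluding section of \cite{CD26} notes that multifractal paths are not covered.
A second result \cite[Proposition 4.5]{CD26} applies to paths with strictly
increasing $p_0$-th variation, but keeps $K$ fixed. It yields consistency along
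some path-dependent diagonal, without saying which rules $L(K)$ work. The
model-free estimator of Han and Schied \cite{HS25} is analysed under a reverse
Jensen condition, which also excludes nonlinear scaling.

\paragraph{Cascades and their scaling exponents.}
Series whose coefficients are products of weights along a binary tree are standard
multifractal models. They go back to the self-similar functions of Jaffard
\cite{Jaf97} and the random wavelet cascades of \cite{Benzi93,ABM98}. Estimation
of the scaling function of a cascade is studied in \cite{OW00,BGHM10,LS14}. Those
estimators sum over the sample before taking a ratio or a logarithm. In
\eqref{eq:W} the ratio is taken first, and this is the source of the threshold
found here.

\paragraph{Random affine recursions.}
We represent power sums as expectations along a random branch of the dyadic tree,
as in \cite{MS19,SZ20,HS25,CD26}. For a cascade, the normalized increments along
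such a branch follow a random affine recursion. Such recursions can produce
power-law tails from bounded inputs \cite{Kes73,Gol91}, and their finite-time
large deviations are studied in \cite{Nyr01,BCDZ16}. Our function $\Psi$ is, up
to normalization, the rate function of those papers. We need an almost-sure count
over all branches of one tree, which we prove directly.

\subsection{Contributions}
We consider the series \eqref{eq:series}. Their weights are positive with finite
moments of all real orders, and their scaling function $\zeta$ satisfies
$\zeta(p_0)=1$ and $\zeta'(p_0)>0$ with $p_0>1$. Sampling rules are deterministic,
with $L(K)-K\to\infty$. The behaviour of the estimator is decided by the condition
\begin{equation}\label{eq:threshold}
 \zeta(-p_0)\ge-p_0 .
\end{equation}
It concerns a moment of negative order, although \eqref{eq:W} uses only positive
powers of increments.

Under \eqref{eq:threshold}, the estimator is strongly consistent for every
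sampling rule, simultaneously for all signs. If the inequality is strict, the
error is $O(1/(L-K))$ (Theorem~\ref{thm:consistency}). This extends the
consistency statement and the rate of \cite[Theorem 5.1]{CD26}, which is the case
of equal constant weights.

If \eqref{eq:threshold} fails and the series is homogeneous in the sense of
Definition~\ref{def:series}, for example if all signs are equal, the estimator is
consistent exactly when $L(K)/K\to\infty$ (Theorem~\ref{thm:inconsistency}). Thus
no rule $L=\lceil aK\rceil$ works. For such rules Theorem~\ref{thm:limit}
identifies the almost-sure limit in terms of $\zeta$ and $a$.

For Takagi--Landsberg functions with unequal weights $\lambda^H$ and
$(1-\lambda)^H$, condition \eqref{eq:threshold} reads
$\lambda(1-\lambda)\ge2^{-1-1/H}$, and the limit of the roughness estimate takes
every value in $[H,1]$ as $\lambda$ varies (Theorem~\ref{thm:takagi}). These
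examples show that the length $|I|$ in the local bounds of
\cite[Theorem 3.3]{CD26} cannot be replaced by a general Bernoulli measure of $I$.
Two of these series that differ only in their signs can have different limits
(Proposition~\ref{prop:signs}). Finally, a version of \eqref{eq:W} with second
differences is consistent on both sides of the threshold
(Proposition~\ref{prop:second}).

\subsection{Outline}
Section~\ref{sec:model} introduces the series and reduces $W_K$ to a truncated
moment of normalized increments. Section~\ref{sec:below} proves consistency.
Section~\ref{sec:above} proves inconsistency and computes the limit.
Section~\ref{sec:takagi} treats the self-affine examples, and
Section~\ref{sec:second} treats second differences.

\section{Schauder series generated by a cascade}\label{sec:model}

\subsection{Definitions}
A binary word $w$ of length $|w|=n$ indexes an interval $I_w\in\Tdy^n$, whose left
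and right halves are $I_{w0}$ and $I_{w1}$. Let
$\varphi_w(t)=\operatorname{dist}(t,\R\setminus I_w)$ be the tent on $I_w$ with
slopes $\pm1$. Let the pairs $(A_{w0},A_{w1})$ be independent copies of a pair
$(A_0,A_1)$ of positive random variables. The two components may be dependent, and
they may be deterministic. Put
\[
 c_\emptyset=1,\qquad c_{wi}=c_wA_{wi},\qquad g_w=2^{|w|}c_w,\qquad
 \zeta(q)=-\log_2\E\,\frac{A_0^q+A_1^q}{2}.
\]

\begin{assumption}\label{ass}
The function $\zeta$ is finite on $\R$, and there is $p_0>1$ with $\zeta(p_0)=1$
and $\zeta'(p_0)>0$.
\end{assumption}

This assumption is in force throughout, and $H=1/p_0$.

\begin{definition}\label{def:series}
Fix $b\in\R$ and $0<\theta_-\le\theta_+<\infty$. An array $(\theta_w)$ is
\emph{admissible} if $\theta_-\le|\theta_w|\le\theta_+$ for all $w$. It may depend
on the weights. The associated series is
\begin{equation}\label{eq:series}
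 x(t)=bt+\sum_w\theta_w\,g_w\,\varphi_w(t),\qquad t\in[0,1].
\end{equation}
The series is \emph{homogeneous} if the triples $(\theta_w,A_{w0},A_{w1})$ are
i.i.d.
\end{definition}

Constant signs give a homogeneous series, and so do i.i.d.\ signs independent of
the weights. For $A_0=A_1=2^{-H}$, \eqref{eq:series} is the class of
\cite[Section 5]{CD26}, up to an additive constant.

Let $B$ equal $2A_0$ or $2A_1$ according to an independent fair coin. We use the
notation
\begin{equation}\label{eq:notation}
 \tau(q)=\zeta(q)-1,\qquad z(q)=1-\frac{\zeta(q)}q,\qquad
 \Gamma(s)=\log_2\E B^{-s}=-s-\zeta(-s).
\end{equation}
Then $\tau(q)+qz(q)=q-1$, and \eqref{eq:threshold} means $\Gamma(p_0)\le0$.

The function $\zeta$ is analytic and concave, with $\zeta(0)=0$. On $[1,p_0]$ we
have $\tau'>0$ and $\tau\le0$. We can therefore fix $\bar p>p_0$ such that
\begin{equation}\label{eq:Q}
 \tau'(q)>0\quad\text{and}\quad q\tau'(q)-\tau(q)>0
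 \qquad\text{for } q\in Q:=[1,\bar p\,].
\end{equation}
Concavity also gives $0<z(1)\le z(q)<1$ on $Q$. Since
$\E\sum_{|w|=n}c_w^{\bar p}=2^{-n\tau(\bar p)}$ with $\tau(\bar p)>0$, the maximum
$\max_{|w|=n}c_w$ almost surely decays exponentially. Hence \eqref{eq:series}
converges uniformly.

A \emph{sampling rule} is a deterministic sequence $L(K)>K$ with
$d=L(K)-K\to\infty$. We fix one, and exceptional null sets may depend on it. We
write $\av{f_w}=2^{-K}\sum_{|w|=K}f_w$. ``Eventually'' means almost surely for all
large $K$. Positive constants $c,C$ are deterministic and do not depend on $K$ or
on $q\in Q$. Let
\[
 \ZZ_K=\{q\ge1:W_K(q)=1\}.
\]
The estimator is \emph{consistent} on $x$ if $\ZZ_K\ne\emptyset$ for large $K$ and
$\sup_{q\in\ZZ_K}|q-p_0|\to0$. In \cite{CD26} the roots are restricted to a compact
interval $P\subset(1,\infty)$ with $p_0$ in its interior. We locate all roots, so
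our results apply to $\ZZ_K\cap P$ for every such $P$.

\begin{lemma}\label{lem:roots}
Let $q\ge1$ and suppose that the denominators in \eqref{eq:W} are positive. If
$W_K(q)<1$, then $\ZZ_K\subset(q,\infty)$. If $W_K(q)>1$, then
$\emptyset\ne\ZZ_K\subset[1,q)$.
\end{lemma}
\begin{proof}
Each ratio $|\Delta_Ix|/D_{L,I}(q)^{1/q}$ is nondecreasing in $q$, and
$W_K(q)^{1/q}$ is the $L^q$ norm of these ratios under a probability measure. So
$W_K(q)^{1/q}$ is nondecreasing. It is also continuous, and $W_K(1)\le1$ by the
triangle inequality.
\end{proof}

\subsection{Reduction to normalized increments}
Put $r_w=\Delta_{I_w}x/c_w$. The slope of the chord of $x$ over $I_w$ is
$\sigma_w=g_wr_w$, and the slopes over the two halves are
$\sigma_w\pm\theta_wg_w$. Thus $r_\emptyset=b$ and
\begin{equation}\label{eq:recursion}
 r_{w0}=\frac{r_w+\theta_w}{2A_{w0}},\qquad r_{w1}=\frac{r_w-\theta_w}{2A_{w1}},
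\end{equation}
or equivalently
\begin{equation}\label{eq:inverse}
 r_w=A_{w0}r_{w0}+A_{w1}r_{w1},\qquad \theta_w=A_{w0}r_{w0}-A_{w1}r_{w1}.
\end{equation}
For $q\in Q$ define
\[
 Y_{w,n}(q)=2^{n\tau(q)}\sum_{|v|=n}\Bigl(\frac{c_{wv}}{c_w}\Bigr)^q,\qquad
 U_{w,d}(q)=\sum_{n=0}^{d-1}2^{-(d-n)z(q)}\,Y_{w,n}(q)^{1/q}.
\]
These variables depend only on the weights strictly below $w$. The sequence
$(Y_{w,n}(q))_n$ is a positive martingale with mean one, and we write
$Y_n=Y_{\emptyset,n}$. By Jensen's inequality,
$\E U_{w,d}(q)\le u_0:=\sum_{i\ge1}2^{-iz(1)}$. Call $w$ \emph{regular}, for given
$d$ and $q$, if $U_{w,d}(q)\le4u_0$. The words of one generation are regular
independently, each with probability at least $3/4$.

\begin{lemma}[Pathwise comparison]\label{lem:comparison}
For every admissible array all denominators in \eqref{eq:W} are positive, and for
$q\in Q$,
\begin{align}
 W_K(q)&\le C\,2^{d\tau(q)}
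   \av{(1+Y_{w,d-1}(q)^{-1})\min\{|r_w|,2^{dz(q)}\}^q},\label{eq:upper}\\
 W_K(q)&\ge c\,2^{d\tau(q)}
   \av{\mathbf 1_{\{w\text{ regular}\}}\min\{|r_w|,2^{dz(q)}\}^q}.\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
For $|w|=K$ let $\nu_w=(2^{-d}\sum_{|v|=d}|\sigma_{wv}/g_w|^q)^{1/q}$. Then
\begin{equation}\label{eq:block}
 D_{L,I_w}(q)=c_w^q\,2^{d(1-q)}\nu_w^q,\qquad
 \frac{|\Delta_{I_w}x|^q}{D_{L,I_w}(q)}=2^{d(q-1)}\frac{|r_w|^q}{\nu_w^q}.
\end{equation}
We claim that
\begin{equation}\label{eq:nu}
 \max\bigl\{|r_w|,\ \theta_-2^{(d-1)z(q)}Y_{w,d-1}(q)^{1/q}\bigr\}
 \le\nu_w\le|r_w|+\theta_+2^{dz(q)}U_{w,d}(q).
\end{equation}
The $q$-th power mean of $g_{wv}/g_w$ over $|v|=n$ equals
$2^{nz(q)}Y_{w,n}(q)^{1/q}$. Each fine slope is $\sigma_w$ plus one term
$\pm\theta_{wv}g_{wv}$ for each $|v|=0,\dots,d-1$, so Minkowski's inequality gives
the upper bound. The fine slopes have mean $\sigma_w$, so $\nu_w\ge|r_w|$. They
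also come in pairs $\sigma_{wv}\pm\theta_{wv}g_{wv}$ with $|v|=d-1$, and
$|\sigma+y|^q+|\sigma-y|^q\ge2|y|^q$. This gives the second lower bound.

By \eqref{eq:nu}, $|r_w|/\nu_w$ is at most
$\min\{1,C|r_w|2^{-dz(q)}Y_{w,d-1}(q)^{-1/q}\}$. For regular $w$ it is at least
$c\min\{1,|r_w|2^{-dz(q)}\}$. Insert these bounds in \eqref{eq:block} and use
$q-1-qz(q)=\tau(q)$.
\end{proof}

A large value of $|r_w|$ means that the block has inherited a slope that is large
compared with its own oscillation. The path then looks straight on the block, and
an exactly straight block has the maximal ratio $2^{d(q-1)}$. The proofs consist in
counting such blocks.

\subsection{Negative moments and the variation index}
For the limit of a cascade martingale, the next estimate is classical \cite{Mol96}.
We include a proof because we need uniformity in $n$ and $q$.

\begin{lemma}\label{lem:negative}
For every $s>0$, $\sup_{n\ge0,\,q\in Q}\E Y_n(q)^{-s}<\infty$. Consequently, for
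every deterministic sequence $q_K\in Q$, almost surely
\begin{equation}\label{eq:Ybounds}
 \av{Y_{w,d-1}(q_K)^{-s}}-\E Y_{d-1}(q_K)^{-s}\to0,\qquad
 \max_{|w|=K}\bigl(1+Y_{w,d-1}(q_K)^{-1}\bigr)=2^{o(K)}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:Q} there are $\eta\in(1,2]$ and $\delta>0$ with
$\tau(\eta q)-\eta\tau(q)\ge\delta$ on $Q$. Put $m_v=2^{|v|\tau(q)}c_v^q$, so that
$Y_{n+1}-Y_n=\sum_{|v|=n}m_v(Y_{v,1}-1)$. For independent centred variables,
$\E|\sum X_i|^\eta\le2\sum\E|X_i|^\eta$ \cite{vBE65}. Applied conditionally on the
$m_v$, this gives $\E|Y_{n+1}-Y_n|^\eta\le C2^{-\delta n}$. So $\E Y_n^\eta\le C$.
Since $\E Y_n=1$, H\"older's inequality yields $\Prob(Y_n\ge1/2)\ge c_0>0$,
uniformly in $n$ and $q$.

Let $y\ge2$, $k=\lceil2\log_2y\rceil$ and $k'=\min\{k,n\}$. Write
$Y_n=\sum_{|v|=k'}m_vY_{v,n-k'}$. If $Y_n<2^{-y}$, then either one of these $m_v$
is below $2^{1-y}$, or $n>k$ and the $2^k\ge y^2$ independent variables
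$Y_{v,n-k}$ are all below $1/2$. By Assumption~\ref{ass},
$\E\sum_{|v|=k'}m_v^{-s-1}\le C^k$. Therefore
\[
 \Prob(Y_n<2^{-y})\le C^k2^{(s+1)(1-y)}+(1-c_0)^{y^2}.
\]
As $C^k$ grows polynomially in $y$, the moment bound follows.

The average in \eqref{eq:Ybounds} has variance $O(2^{-K})$. The moment of order
$-2/\varepsilon$ shows that $\max_wY_{w,d-1}(q_K)^{-1}>2^{\varepsilon K}$ has
probability $O(2^{-K})$. Both assertions now follow from the Borel--Cantelli lemma.
\end{proof}

\begin{proposition}\label{prop:index}
Fix $q\in Q$. Almost surely, for all admissible arrays, the sequence
$(2^{n\tau(q)}S_n(q))_{n\ge1}$ is bounded above and away from zero. In particular,
the variation index of $x$ is $p_0$.
\end{proposition}
\begin{proof}
The martingale $Y_n(q)$ converges. Its limit is positive by
Lemma~\ref{lem:negative} and Fatou's lemma. Apply \eqref{eq:block} and
\eqref{eq:nu} with $w=\emptyset$ and $d=n$ to get the first assertion. It gives
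$S_n(q)\to0$ for rational $q\in(p_0,\bar p\,]$. For $q\le p_0$ and large $n$ we
have $S_n(q)\ge S_n(p_0)$, which stays away from zero.
\end{proof}

\begin{remark}\label{rem:linear}
Suppose a path is H\"older continuous of every order below $H$ and
$S_n(1/H)\asymp1$, as in \cite[Theorem 3.3]{CD26}. Then
$S_n(q)\le2^{n(1-Hq+o(1))}$ for every $q>0$, with equality at $q=1/H$. Convexity of
$q\mapsto\log S_n(q)$ forces equality for every $q>0$. By
Proposition~\ref{prop:index} and analyticity, that theorem covers
\eqref{eq:series} only if $\zeta(q)\equiv Hq$, that is, only if $A_0=A_1=2^{-H}$.
\end{remark}

\section{Consistency below the threshold}\label{sec:below}

We use Hoeffding's inequality in the following form. If $X_1,\dots,X_n$ are
independent, with values in $[0,1]$ and means at least $\pi$, then
\begin{equation}\label{eq:hoeffding}
 \Prob(X_1+\dots+X_n<n\pi/2)\le e^{-n\pi^2/2}.
\end{equation}
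For $|w|=K\ge1$, let $w^{(j)}$ be $w$ with its last $j$ letters removed. Summing
the slopes along the branch gives
\begin{equation}\label{eq:rho}
 |r_w|\le(\theta_++|b|)\,\rho_w,\qquad \rho_w:=\sum_{j=1}^Kg_{w^{(j)}}/g_w .
\end{equation}
The variable $\rho_w$ does not involve the array $(\theta_w)$.

\begin{lemma}\label{lem:rho}
For every $s>0$, almost surely $\av{\rho_w^s}\le2^{K(\Gamma(s)_++o(1))}$. If
$s\ge1$ and $\Gamma(s)<0$, then eventually $\av{\rho_w^s}\le C$.
\end{lemma}
\begin{proof}
Put $G_{K,j}=\av{(g_{w^{(j)}}/g_w)^s}$, so that $\E G_{K,j}=2^{j\Gamma(s)}$. Then
$\E\av{\rho_w^s}\le K^{s+1}2^{K\Gamma(s)_+}$. Markov's inequality and the
Borel--Cantelli lemma give the first assertion.

Now let $\Gamma(s)<0$. The variable $G_{K,j}$ is the average of $2^{K-j}$ i.i.d.\
terms, one for each ancestor $w^{(j)}$. By Jensen's inequality each term has second
moment at most $2^{j\Gamma(2s)}$. The inequalities of Markov and Chebyshev give
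\[
 \Prob\bigl(G_{K,j}>2^{1+j\Gamma(s)/2}\bigr)
 \le\min\bigl\{2^{j\Gamma(s)/2},\ 2^{-K+j(1+\Gamma(2s)-\Gamma(s))}\bigr\}.
\]
Use the first bound for $j\ge\delta K$ and the second for $j<\delta K$, with
$\delta>0$ small. The sum over $j\le K$ decays exponentially in $K$. So eventually
$G_{K,j}\le2^{1+j\Gamma(s)/2}$ for all $j\le K$, and Minkowski's inequality gives
$\av{\rho_w^s}^{1/s}\le\sum_jG_{K,j}^{1/s}\le C$.
\end{proof}

\begin{theorem}[Consistency and error bound]\label{thm:consistency}
Under Assumption~\ref{ass}, fix a sampling rule. Almost surely, the following hold
for all admissible arrays.
\begin{enumerate}
\item For large $K$, $\ZZ_K$ is nonempty and $\sup\ZZ_K\le p_0+C/(L-K)$.
\item If $\zeta(-p_0)\ge-p_0$, or if $L(K)/K\to\infty$, the estimator is
consistent.
\item If $\zeta(-p_0)>-p_0$, then $\sup_{q\in\ZZ_K}|q-p_0|\le C/(L-K)$ for large
$K$.
\end{enumerate}
\end{theorem}
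\begin{proof}
All exceptional events below are defined by the weights alone. Let $q_K\in Q$ be a
deterministic sequence.

(1) Choose $M$ with $\Prob(A_0+A_1>M)\le1/4$. For $|v|=K-1$, consider the event
that $A_{v0}+A_{v1}\le M$ and that $v0$ and $v1$ are both regular for $q_K$. These
events are independent, with probability at least $1/4$. By \eqref{eq:hoeffding},
eventually at least $2^{K-4}$ of them occur. On each of them \eqref{eq:inverse}
gives $\max\{|r_{v0}|,|r_{v1}|\}\ge\theta_-/M$. By \eqref{eq:lower}, eventually
\begin{equation}\label{eq:baseline}
 W_K(q_K)\ge c\,2^{d\tau(q_K)},
\end{equation}
where $c$ does not depend on the sequence $(q_K)$. Take $q_K=p_0+C_1/d$ for large
$K$. Then $d\tau(q_K)\ge C_1\tau'(\bar p)$, so $W_K(q_K)>1$ if $C_1$ is large.
Apply Lemma~\ref{lem:roots}.

(3) Suppose first that $1\le q_K\le q^\circ<s$, where $\Gamma(s)<0$. Let
$t=s/q^\circ$ and let $t'$ be the conjugate exponent. By \eqref{eq:upper},
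\eqref{eq:rho} and H\"older's inequality,
\[
 W_K(q_K)\le C\,2^{d\tau(q_K)}\av{1+\rho_w^s}^{1/t}
 \av{(1+Y_{w,d-1}(q_K)^{-1})^{t'}}^{1/t'}.
\]
Lemmas~\ref{lem:negative} and~\ref{lem:rho} show that eventually
\begin{equation}\label{eq:subcritical}
 W_K(q_K)\le C\,2^{d\tau(q_K)},
\end{equation}
where $C$ depends on $q^\circ$ and $s$ but not on $(q_K)$. If $\Gamma(p_0)<0$, take
$q^\circ=p_0$, $s$ slightly larger than $p_0$, and $q_K=p_0-C_1/d$. Then
$d\tau(q_K)\le-C_1\tau'(p_0)$, so $W_K(q_K)<1$ if $C_1$ is large.
Lemma~\ref{lem:roots} and (1) give (3).

(2) Suppose $\Gamma(p_0)\le0$. The function $\Gamma$ is convex and analytic, with
$\Gamma(0)=0$ and $\Gamma(-1)=z(1)\ne0$. It cannot vanish on an interval, so it is
negative on $(0,p_0)$. Hence \eqref{eq:subcritical} gives $W_K(q)\to0$ for every
rational $q\in[1,p_0)$. If instead $d/K\to\infty$, the same limit follows from
\[
 W_K(q)\le2^{d\tau(q)+K(\Gamma(q)_++o(1))},
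\]
which is a consequence of \eqref{eq:upper}, \eqref{eq:Ybounds} and
Lemma~\ref{lem:rho}. In both cases Lemma~\ref{lem:roots} and (1) give consistency.
\end{proof}

\section{Inconsistency above the threshold}\label{sec:above}

\subsection{Counting nearly straight blocks}
In this subsection the series is homogeneous. Let $\FF_n$ be generated by the
triples $(\theta_w,A_{w0},A_{w1})$ with $|w|<n$, so that $r_w$ is
$\FF_{|w|}$-measurable. By \eqref{eq:recursion}, the values of $r$ along a
uniformly chosen line of descent form the Markov chain
\begin{equation}\label{eq:chain}
 R_{n}=\frac{R_{n-1}+\Theta_{n}}{B_{n}}
      =\frac{R_0+V_n}{B_1\cdots B_n},\qquad
 V_n=\sum_{k=1}^n\Theta_kB_1\cdots B_{k-1}.
\end{equation}
Here the pairs $(\Theta_n,B_n)$ are i.i.d., distributed as
$(\theta_\emptyset,2A_0)$ or $(-\theta_\emptyset,2A_1)$ according to a fair coin.
We write $\Prob_r$ for the law of the chain started at $r$.

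The bound \eqref{eq:rho} ignores cancellation between the slopes of different
levels. For a general array, cancellation can keep $r_w$ bounded on the whole tree
(Proposition~\ref{prop:signs}). The next lemma excludes this for homogeneous
series.

\begin{lemma}[Escape]\label{lem:escape}
Suppose $\Prob(B<1)>0$. For every $M>0$ there are an integer $n_M$ and $\pi_M>0$
such that $\Prob_r(|R_{n_M}|\ge M)\ge\pi_M$ for all $r\in\R$.
\end{lemma}
\begin{proof}
Let $\Sigma=A_0+A_1$. Since $\E\Sigma=2^{z(1)}>1$, there is $\delta\in(0,1)$ such
that the event $E=\{1+\delta\le\Sigma\le1/\delta\}$ has positive probability. Let
$r^0,r^1$ be the two successors of a value $r$ under \eqref{eq:recursion}, and put
$h=\max_i|r^i-r|$. By \eqref{eq:inverse},
\[
 (\Sigma-1)|r|\le\Sigma h,\qquad \theta_-\le\Sigma(|r|+h),\qquad
 |r|\le\Sigma\max_i|r^i|.
\]
On $E$, the first two inequalities give $h\ge h_0:=\theta_-\delta^3/2$, and the
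third gives $\max_i|r^i|\ge\delta|r|$. Thus, for every $r$,
\begin{equation}\label{eq:onestep}
 \Prob_r(|R_1-r|\ge h_0)\ge\tfrac12\Prob(E),\qquad
 \Prob_r(|R_1|\ge\delta|r|)\ge\tfrac12\Prob(E).
\end{equation}

Choose $\beta<1$ with $\pi:=\Prob(B\le\beta)>0$, and $n$ with
$h_0\beta^{-n}\ge2M/\delta$. Put $f(r)=\Prob_r(|R_n|\ge M/\delta)$. Two chains
started at $r$ and $r'$ with the same inputs differ at time $n$ by
$(r-r')/(B_1\cdots B_n)$. Hence
\[
 f(r)+f(r')\ge\pi^n\qquad\text{whenever }|r-r'|\ge h_0.
\]
If $f(r)\ge\pi^n/2$, run $n$ steps and then use the second bound in
\eqref{eq:onestep}. Otherwise $f(r')\ge\pi^n/2$ for all $r'$ with
$|r'-r|\ge h_0$. In that case use the first bound in \eqref{eq:onestep} and then
run $n$ steps. Either way, $\Prob_r(|R_{n+1}|\ge M)\ge\pi^n\Prob(E)/4$.
\end{proof}

Let $\Gamma^*(u)=\sup_{s\ge0}(su-\Gamma(s))\ge0$. Cram\'er's theorem
\cite[Corollary 2.2.19]{DZ98}, applied to $-\log_2B$, states that for every
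$u\in\R$,
\begin{equation}\label{eq:cramer}
 \lim_{\ell\to\infty}\frac1\ell\log_2\Prob(B_1\cdots B_\ell\le2^{-u\ell})
 =-\Gamma^*(u).
\end{equation}
We turn this into an almost-sure count by means of an embedded branching process,
a standard device for branching random walks \cite{Big77}.

\begin{lemma}[Lower bound for the statistic]\label{lem:growth}
Let the series be homogeneous and $q\in Q$. Let $u>0$ with $\Gamma^*(u)<\infty$,
and let $0<\varepsilon<\min\{u,1\}$. Let $j=j(K)\ge0$ be deterministic integers with
\begin{equation}\label{eq:room}
 j\max\{1,\Gamma^*(u)+\varepsilon\}\le(1-\varepsilon)K.
\end{equation}
Then eventually
\begin{equation}\label{eq:growth}
 \log_2W_K(q)\ge d\tau(q)+q\min\{j(u-\varepsilon),\,dz(q)\}
 -j(\Gamma^*(u)+\varepsilon)-C.
\end{equation}
\end{lemma}
\begin{proof}
Write $\chi=\Gamma^*(u)+\varepsilon$. By \eqref{eq:cramer} we have $\Prob(B<1)>0$,
and we can choose first $\ell\ge1/\varepsilon$ and then $M\ge1$ so that
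\[
 \pi:=\Prob\bigl(B_1\cdots B_\ell\le2^{-u\ell},\ |V_\ell|\le M/2\bigr)
 \ge2^{1-\chi\ell}.
\]
Call a descendant $wv$ with $|v|=\ell$ \emph{favourable} if the inputs along the
line from $w$ to $wv$ satisfy these two inequalities. For $|w|=n$, the proportions
of favourable descendants are i.i.d., independent of $\FF_n$, and have mean $\pi$.
If $|r_w|\ge M$ and $wv$ is favourable, then \eqref{eq:chain} gives
\begin{equation}\label{eq:amplify}
 |r_{wv}|\ge2^{u\ell-1}|r_w|\ge2^{(u-\varepsilon)\ell}|r_w|\ge M.
\end{equation}

Let $k=\lfloor j/\ell\rfloor$. Let $\mathcal G_0$ be the set of words of length
$K-k\ell$ with $|r_w|\ge M$, and let $\mathcal G_{i+1}$ be the set of favourable
descendants of words in $\mathcal G_i$. Put
\[
 N_i=\pi_M2^{-n_M-1}\,2^{K-k\ell}\,2^{i\ell(1-\chi)},\qquad 0\le i\le k.
\]
By \eqref{eq:room}, $N_i\ge\min\{N_0,N_k\}\ge c\,2^{\varepsilon K}$.

Let $n=K-k\ell-n_M$, which is positive for large $K$. Given $\FF_n$,
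Lemma~\ref{lem:escape} shows that each word of length $n$ has a descendant in
$\mathcal G_0$ with probability at least $\pi_M$, independently of the others. By
\eqref{eq:hoeffding}, $\#\mathcal G_0\ge N_0$ except with probability
$\exp(-c2^{\varepsilon K})$. Next condition on $\FF_{K-(k-i)\ell}$ and suppose
$\#\mathcal G_i\ge N_i$. Then \eqref{eq:hoeffding} gives
\[
 \#\mathcal G_{i+1}\ge2^{\ell-1}\pi\,\#\mathcal G_i\ge N_{i+1},
\]
with the same type of bound on the exceptional probability. Finally, regularity of
the words of length $K$ is independent of $\FF_K$. So, again with such a bound, at
least $3/8$ of the words in $\mathcal G_k$ are regular.

The total exceptional probability is at most $(K+2)\exp(-c2^{\varepsilon K})$,
which is summable. Eventually, then, $\mathcal G_k$ contains at least
$c\,2^{K-j\chi}$ regular words. By \eqref{eq:amplify}, each of them has
$|r_w|\ge c\,2^{j(u-\varepsilon)}$. Now \eqref{eq:lower} gives \eqref{eq:growth}.
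\end{proof}

\begin{theorem}[Sharpness of the threshold]\label{thm:inconsistency}
Under Assumption~\ref{ass}, let the series be homogeneous and suppose
$\zeta(-p_0)<-p_0$. If $L(K)/K\to\infty$, the estimator is almost surely
consistent. For every other sampling rule there is a deterministic $q_*<p_0$ such
that, almost surely, $\ZZ_K\subset[1,q_*)$ for infinitely many $K$.
\end{theorem}
\begin{proof}
The first assertion is part of Theorem~\ref{thm:consistency}. For the second, take
a subsequence along which $d/K$ is bounded. Put $u=\Gamma'(p_0)$. Since $\Gamma$ is
convex and $\Gamma(p_0)>0=\Gamma(0)$, we have $u>0$ and
$\Gamma^*(u)=p_0u-\Gamma(p_0)$. Choose $0<\varepsilon<\min\{u,1\}$ with
$(p_0+1)\varepsilon<\Gamma(p_0)$.

Let $j=\lfloor td\rfloor$ along the subsequence and $j=0$ elsewhere. Here $t>0$ is
so small that $tu\le z(1)$ and \eqref{eq:room} holds. By Lemma~\ref{lem:growth},
for each $q\in Q$, almost surely along the subsequence,
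\[
 \liminf\frac1d\log_2W_K(q)\ge
 \tau(q)+t\bigl(q(u-\varepsilon)-\Gamma^*(u)-\varepsilon\bigr).
\]
At $q=p_0$ the right side equals $t(\Gamma(p_0)-(p_0+1)\varepsilon)>0$. It is
therefore positive at some $q_*\in(1,p_0)$. Apply Lemma~\ref{lem:roots}.
\end{proof}

\subsection{The limit of the estimator}
For $y\ge0$, $a>1$ and $q\in Q$, define
\begin{align}
 \Psi(y)&=\sup_{s\ge0}\bigl(sy-\Gamma(s)_+\bigr),\label{eq:Psi}\\
 \Phi_a(q)&=(a-1)\tau(q)+\max\bigl\{qy-\Psi(y):\ 0\le y\le(a-1)z(q),\
 \Psi(y)\le1\bigr\}.\label{eq:Phi}
\end{align}
The function $\Psi$ is nondecreasing and lower semicontinuous, with $\Psi(0)=0$, so
the maximum is attained. The variable $y$ corresponds to blocks with $|r_w|$ of
order $2^{yK}$. The first constraint comes from the truncation in
Lemma~\ref{lem:comparison}. The second requires that such blocks occur among the
$2^K$ available.

\begin{theorem}[Almost-sure limit]\label{thm:limit}
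Under Assumption~\ref{ass}, suppose $L(K)/K\to a\in(1,\infty)$.
\begin{enumerate}
\item The function $\Phi_a$ has a unique zero $p(a)$ in $Q$, and
$1\le p(a)\le p_0$.
\item If the series is homogeneous, then $K^{-1}\log_2W_K(q)\to\Phi_a(q)$ almost
surely for each $q\in Q$, and
\[
 \sup_{q\in\ZZ_K}|q-p(a)|\longrightarrow0\qquad\text{almost surely}.
\]
\item Almost surely, for all admissible arrays, every limit point of a sequence of
roots lies in $[p(a),p_0]$.
\item We have $p(a)=p_0$ if and only if $\zeta(-p_0)\ge-p_0$. We have $p(a)=1$ if
and only if $\zeta'(0)-1\ge(a-1)(1-\zeta(1))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\alpha=a-1$, so that $d/K\to\alpha$.

\emph{The zero of $\Phi_a$.} Since $\Psi$ is nondecreasing and
$\tau(q)+qz(q)=q-1$,
\[
 \frac{\Phi_a(q)}q=\sup_{y\ge0,\ \Psi(y)\le1}
 \Bigl[\min\Bigl\{\alpha\frac{\tau(q)}q+y,\ \alpha\frac{q-1}q\Bigr\}
 -\frac{\Psi(y)}q\Bigr].
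\]
By \eqref{eq:Q}, the difference quotients in $q$ of the bracket lie between two
positive constants independent of $y$. So $\Phi_a(q)/q$ is continuous and strictly
increasing on $Q$. The display gives $\Phi_a(1)\le0$, and the choice $y=0$ gives
$\Phi_a(p_0)\ge0$. This proves (1).

\emph{Upper bound.} Apply Lemma~\ref{lem:rho} for all rational $s>0$, and then
Markov's inequality to the average over blocks. Almost surely, for all $y\ge0$,
\begin{equation}\label{eq:count}
 \limsup_K\frac1K\log_2\av{\mathbf 1_{\{\rho_w\ge2^{yK}\}}}\le-\Psi(y).
\end{equation}
If $\Psi(y)>1$, this average vanishes for large $K$, because it is a multiple of
$2^{-K}$. Fix $q\in Q$ and a grid $0=y_0<\dots<y_n=\alpha z(q)$ of mesh at most
$\varepsilon$. Then
\[
 \min\{\rho_w,2^{\alpha z(q)K}\}^q\le
 1+2^{q\varepsilon K}\sum_{i=0}^n2^{qy_iK}\mathbf 1_{\{\rho_w\ge2^{y_iK}\}}.
\]
Combine this with \eqref{eq:upper}, \eqref{eq:Ybounds}, \eqref{eq:rho} and
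\eqref{eq:count}, and let $\varepsilon\to0$. Almost surely, for all admissible
arrays,
\begin{equation}\label{eq:limsup}
 \limsup_KK^{-1}\log_2W_K(q)\le\Phi_a(q).
\end{equation}
In particular $W_K(q)\to0$ for rational $q\in[1,p(a))$. Lemma~\ref{lem:roots} and
Theorem~\ref{thm:consistency}(1) give (3).

\emph{Lower bound.} Let the series be homogeneous, and let $y$ satisfy the
constraints in \eqref{eq:Phi}. We show that almost surely
\begin{equation}\label{eq:liminf}
 \liminf_KK^{-1}\log_2W_K(q)\ge\alpha\tau(q)+qy-\Psi(y).
\end{equation}
For $y=0$ this is \eqref{eq:baseline}. For $y>0$ we first find $t\in(0,1]$ and
$u>0$ with
\begin{equation}\label{eq:dual}
 y=tu,\qquad\Psi(y)=t\,\Gamma^*(u).
\end{equation}
Since $\Psi(y)<\infty$, the number $\kappa=\sup\{s\ge0:\Gamma(s)\le0\}$ is finite.
We have $\Gamma(\kappa)=0$ and $\Psi(y)=\sup_{s\ge\kappa}(sy-\Gamma(s))$. If
$y\ge\Gamma'(\kappa)$, then $\Psi(y)=\Gamma^*(y)$, and we take $t=1$ and $u=y$.
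Otherwise $\Psi(y)=\kappa y$. We then take $u=\Gamma'(\kappa)$, for which
$\Gamma^*(u)=\kappa u$, and $t=y/u$. This proves \eqref{eq:dual}.

Fix $\vartheta\in(0,1)$ and put $j=\lfloor\vartheta tK\rfloor$. Since $t\le1$ and
$t\Gamma^*(u)\le1$, condition \eqref{eq:room} holds for small $\varepsilon$. Also
$\vartheta t(u-\varepsilon)<y\le\alpha z(q)$. By Lemma~\ref{lem:growth}, the left
side of \eqref{eq:liminf} is at least
\[
 \alpha\tau(q)+\vartheta t\bigl(q(u-\varepsilon)-\Gamma^*(u)-\varepsilon\bigr).
\]
Let $\varepsilon\to0$ and then $\vartheta\to1$ along sequences to obtain
\eqref{eq:liminf}. Taking for $y$ a maximizer in \eqref{eq:Phi} and using
\eqref{eq:limsup}, we get the first limit in (2). The second follows from
Lemma~\ref{lem:roots}, applied at rational points of $Q\setminus\{p(a)\}$.

\emph{The extreme values.} The first equivalence in (4) follows from (2) and
Theorems~\ref{thm:consistency} and~\ref{thm:inconsistency}, applied with constant
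$\theta_w$. Since $\tau(1)=-z(1)$, we have $\Phi_a(1)=0$ if and only if
$\Psi(\alpha z(1))=0$. For $y>0$, $\Psi(y)=0$ means $sy\le\Gamma(s)$ for all
$s\ge0$. By convexity this is $y\le\Gamma'(0)=\zeta'(0)-1$.
\end{proof}

Thus the asymptotic error has a fixed direction: the signal is reported as smoother
than it is. Homogeneous series are the worst case among all admissible arrays. If
$p(a)=1$, they eventually have no root in any given compact
$P\subset(1,\infty)$.

\begin{example}[Log-normal cascades]\label{ex:lognormal}
Let $0\le\gamma<H<1$, and let $\log_2A_0$ and $\log_2A_1$ be Gaussian with mean
$-(H+\gamma)$ and variance $2\gamma H/\log2$. Then
\[
 \zeta(q)=(H+\gamma)q-\gamma Hq^2,\qquad p_0=1/H,\qquad \zeta'(p_0)=H-\gamma>0,
\]
and $\Gamma(p_0)=p_0(H+2\gamma-1)$. For a homogeneous series and a rule
$L=\lceil aK\rceil$ with $a>1$, the estimator is therefore consistent if and only
if
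\[
 \gamma\le(1-H)/2 .
\]
For $H\le1/3$ this holds for every $\gamma\in[0,H)$. For every $H>1/3$ it fails on
the nonempty interval $(1-H)/2<\gamma<H$.
\end{example}

\section{Asymmetric Takagi--Landsberg functions}\label{sec:takagi}

Fix $H\in(0,1)$ and $\lambda\in(0,1/2]$. Take $b=0$ and the deterministic weights
$A_0=\lambda^H$, $A_1=(1-\lambda)^H$. Assumption~\ref{ass} holds with $p_0=1/H$,
and $Y_{w,n}\equiv1$. For $\theta_w\equiv1$, the series \eqref{eq:series} is the
continuous solution $x_\lambda$ of
\[
 x_\lambda(t)=
 \begin{cases}
 t+\lambda^Hx_\lambda(2t),&0\le t\le\frac12,\\
 1-t+(1-\lambda)^Hx_\lambda(2t-1),&\frac12\le t\le1.
 \end{cases}
\]
The classical Takagi--Landsberg function is $x_{1/2}$. Let $\mu_\lambda$ be the
Bernoulli measure with weights $(\lambda,1-\lambda)$, so that
$\mu_\lambda(I_w)=c_w^{p_0}$. Put $\xi=\max\{0,-\log_2(2A_0)\}$.

\subsection{Threshold and range of limits}

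\begin{theorem}\label{thm:takagi}
Let $H\in(0,1)$ and $\lambda\in(0,1/2]$.
\begin{enumerate}
\item The dyadic $(1/H)$-th variation of $x_\lambda$ exists and equals
$t\mapsto C_\lambda\mu_\lambda([0,t])$, with $0<C_\lambda<\infty$. It is continuous
and strictly increasing.
\item If $\lambda(1-\lambda)\ge2^{-1-1/H}$, the estimator is consistent on
$x_\lambda$ for every sampling rule. Otherwise it is consistent if and only if
$L(K)/K\to\infty$.
\item For every $a>1$ and $H'\in[H,1]$, one can choose $\lambda$ so that
$\sup_{q\in\ZZ_K}|q^{-1}-H'|\to0$ on $x_\lambda$ whenever $L(K)/K\to a$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Run the chain \eqref{eq:chain} from $R_0=r_w$ with a coin of bias
$(\lambda,1-\lambda)$, and write $\widetilde\E$ for the expectation. Then
\[
 D_{|w|+n,I_w}(p_0)=\mu_\lambda(I_w)\,\widetilde\E|R_n|^{p_0},\qquad
 \widetilde\E B^{-p_0}=2^{1-p_0}<1.
\]
The term $r_w/(B_1\cdots B_n)$ has $L^{p_0}$ norm $|r_w|2^{-n(1-H)}$. Reversing the
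order of the inputs shows that $V_n/(B_1\cdots B_n)$ has the law of
$\sum_{k\le n}\Theta_k/(B_1\cdots B_k)$. This series converges in $L^{p_0}$; let
$C_\lambda$ be the $p_0$-th absolute moment of its sum. Uniformly in $w$, as
$n\to\infty$,
\begin{equation}\label{eq:localmu}
 \bigl(D_{|w|+n,I_w}(p_0)/\mu_\lambda(I_w)\bigr)^H
 =C_\lambda^H+o(1)+O\bigl(|r_w|2^{-n(1-H)}\bigr).
\end{equation}
Proposition~\ref{prop:index} gives $C_\lambda>0$. The cumulative power sums
converge at every dyadic $t$. They are monotone and the limit is continuous, so the
convergence is uniform.

(2) Here $2^{\Gamma(p_0)}=2^{-1-p_0}/(\lambda(1-\lambda))$. Apply
Theorems~\ref{thm:consistency} and~\ref{thm:inconsistency}.

(3) We have $s\xi-1\le\Gamma(s)_+\le s\xi$ for $s\ge0$. So $\Psi\le1$ on $[0,\xi]$
and $\Psi=\infty$ on $(\xi,\infty)$, and the constraint $\Psi(y)\le1$ can be dropped
from \eqref{eq:Phi}. The function $(q-s)y+\Gamma(s)_+$ is continuous, convex in $s$
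and affine in $y$, and $y$ ranges over a compact interval. By the minimax theorem
\cite{Sion58} we may exchange the maximum over $y$ with the infimum over $s$. Since
$\Gamma_+$ is nondecreasing on $[0,\infty)$, this gives
\begin{equation}\label{eq:explicit}
 \Phi_a(q)=(a-1)(q-1)+\min_{0\le s\le q}\bigl\{\Gamma(s)_+-(a-1)\,s\,z(q)\bigr\}.
\end{equation}
The right side is jointly continuous in $(\lambda,q)\in(0,1/2]\times[1,p_0]$. Its
unique zero $p(a)\in[1,p_0]$ is therefore continuous in $\lambda$. It equals $p_0$
at $\lambda=1/2$. As $\lambda\to0$ we have
$\zeta'(0)=-\frac H2\log_2(\lambda(1-\lambda))\to\infty$, while $1-\zeta(1)<1$. So
$p(a)=1$ for small $\lambda$, by Theorem~\ref{thm:limit}(4). The intermediate value
theorem and Theorem~\ref{thm:limit}(2) finish the proof.
\end{proof}

\begin{example}\label{ex:quadratic}
Take $H=1/2$ and $(A_0,A_1)=(7/25,24/25)$, so that $\lambda(1-\lambda)<1/8$. The
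function $x_\lambda$ has continuous, strictly increasing dyadic quadratic
variation. For $L=2K$ its estimated roughness converges to $1/p(2)>1/2$. Numerical
evaluation of \eqref{eq:explicit} gives $1/p(2)\approx0.87$.
\end{example}

\begin{remark}[Lebesgue measure cannot be replaced in the local bounds]
The consistency proof of \cite[Theorem 3.3]{CD26} with $L=\lceil aK\rceil$ uses
three properties: $S_K(p_0)\asymp1$, H\"older continuity of one order $\beta>H/a$,
and $D_{L,I}(p_0)\asymp|I|$ uniformly over blocks. The natural multifractal version
would replace $|I|$ by the variation measure of $I$. That version is false.

Take $\lambda(1-\lambda)<2^{-1-1/H}$. The first property holds by
Proposition~\ref{prop:index}. Since $c_w\le A_1^{|w|}$, the function $x_\lambda$ is
H\"older continuous of order $-\log_2A_1\in(0,1)$ \cite{Cie60}, so the second holds
for large $a$. Moreover $|r_w|\le K2^{\xi K}$ for $|w|=K$, by \eqref{eq:rho}. If
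$(a-1)(1-H)>\xi$, then \eqref{eq:localmu} gives
\[
 \max_{I\in\Tdy^K}\Bigl|\frac{D_{L,I}(p_0)}{\mu_\lambda(I)}-C_\lambda\Bigr|
 \longrightarrow0 .
\]
Nevertheless, every root converges to $p(a)<p_0$.
\end{remark}

\subsection{Dependence on the signs}
For equal weights and $\theta_w=\pm1$, the statistic $W_K$ does not depend on the
signs at all \cite[Remark 5.3]{CD26}. For unequal weights, even the limit of its
roots can depend on them.

\begin{proposition}\label{prop:signs}
Suppose $\lambda(1-\lambda)<2^{-1-1/H}$ and $\lambda^H\ge1/4$. There are signs
$\theta_w\in\{-1,1\}$ for which the estimator is consistent under every sampling
rule, with error $O(1/(L-K))$.
\end{proposition}
\begin{proof}
Since $\Gamma(p_0)>0$, we have $2A_0<1$. Put $M=1/(1-2A_0)\ge2$. Define the signs
recursively by $\theta_w=-1$ if $r_w\ge0$ and $\theta_w=1$ otherwise. If
$|r_w|\le M$, then \eqref{eq:recursion} and $A_0+A_1>1$ give
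\[
 |r_{w0}|\le\frac{\max\{1,M-1\}}{2A_0}=M,\qquad
 |r_{w1}|\le\frac{M+1}{2A_1}=\frac{1-A_0}{A_1}\,M\le M.
\]
So $|r_w|\le M$ for all $w$, and \eqref{eq:upper} gives $W_K(q)\le C2^{d\tau(q)}$
on $Q$. Conclude as in the proof of Theorem~\ref{thm:consistency}(3).
\end{proof}

Homogeneity therefore cannot be dropped from Theorem~\ref{thm:inconsistency}. The
proposition applies to Example~\ref{ex:quadratic}. There it produces a function
with the same coefficient moduli as $x_\lambda$. By orthogonality of the
derivatives $\varphi_w'$, the two functions also have the same sums $S_n(2)$ for
every $n$. With $L=2K$ the estimator is consistent on one and not on the other.

\section{Consistency with second differences}\label{sec:second}

The failure is caused by the slope that a block inherits from coarser scales.
Removing affine trends by second differences is a classical remedy in Hurst
estimation \cite{IL97}, and it is compatible with blockwise normalization. For
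$I_w=[t_0,t_1]$ put $\Delta^2_wx=2x(\frac{t_0+t_1}2)-x(t_0)-x(t_1)$, and let
\[
 \widetilde W_K(q)=2^{-K}\sum_{|w|=K}
 \frac{|\Delta^2_wx|^q}{\sum_{|v|=d-1}|\Delta^2_{wv}x|^q}.
\]
This statistic uses the same observations as $W_K$.

\begin{proposition}\label{prop:second}
Under Assumption~\ref{ass}, fix a sampling rule. Almost surely, for all large $K$
and all admissible arrays, the equation $\widetilde W_K(q)=1$ has a root in
$[1,\infty)$, and every such root satisfies $|q-p_0|\le C/(L-K)$.
\end{proposition}
\begin{proof}
We have $\Delta^2_wx=\theta_wc_w$. Hence, uniformly on $Q$, $\widetilde W_K(q)$ lies
between two constant multiples of $2^{d\tau(q)}\av{Y_{w,d-1}(q)^{-1}}$. Jensen's
inequality gives $\E Y_{d-1}(q)^{-1}\ge1$. By Lemma~\ref{lem:negative}, along any
deterministic sequence $q_K\in Q$ the average eventually lies in $[1/2,C]$, with
$C$ independent of the sequence. So for large $C_1$, eventually
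$\widetilde W_K(p_0-C_1/d)<1<\widetilde W_K(p_0+C_1/d)$. As in
Lemma~\ref{lem:roots}, $\widetilde W_K(q)^{1/q}$ is continuous and nondecreasing.
\end{proof}

\section{Discussion}
For homogeneous cascade series satisfying Assumption~\ref{ass},
Theorems~\ref{thm:consistency} and~\ref{thm:inconsistency} decide consistency for
every dyadic sampling rule with $L-K\to\infty$. The uniform local bounds of
\cite{CD26} are not necessary, since both consistency and the rate $1/(L-K)$
survive whenever $\zeta(-p_0)>-p_0$. They cannot be replaced by the existence of a
continuous, strictly increasing critical variation, even when the fine sums
approximate it with vanishing relative error on every block. By
Proposition~\ref{prop:second}, the obstruction lies in the statistic and not in the
information carried by the data.

We have not obtained a convergence rate in the boundary case $\zeta(-p_0)=-p_0$,
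or the value of the limit when $L/K\to1$. The proofs also use the fact that the
sampling grid and the cascade share one dyadic tree. Whether \eqref{eq:threshold}
governs multifractal processes with stationary increments remains open here.

\end{document}
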